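# A collinearly invariant method with optimal convergence rates for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic model methods rest on the idea that an objective may become much simpler after a collinear scaling $w=x/(1-a^Tx)$. This paper shows that a single algorithm can profit from the best such scaling without knowing the horizon vector $a$. The algorithm has no parameters, takes one exact line search per iteration, and is exactly invariant under these scalings. If some collinear scaling makes the objective convex and $L$-smooth on its level set, then the error after $N$ iterations is $O(LR^2/N^2)$, where $R$ is the scaled distance to a solution. If the scaled function has condition number $\kappa$, a restarted version needs $O(\sqrt\kappa\,\ln(1/\varepsilon))$ iterations. The constants are absolute, although the objective itself may be nonconvex and arbitrarily ill conditioned. When bisection replaces the exact searches, the horizon costs only an additive logarithmic number of evaluations, and this term is necessary.

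## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

for a continuously differentiable $f$. The starting point is $x_0=0$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal L=\{x: f(x)\le f(0)\}$.

Most methods for (1.1) are built on a quadratic model. In 1980, Davidon [1] replaced it by the conic model

$$\frac{g^Ts}{1-a^Ts}+\frac{s^TBs}{2(1-a^Ts)^2},$$

which is a quadratic function composed with the collinear scaling

$$P_a(s)=\frac{s}{1-a^Ts}.$$

His aim was to obtain algorithms that are invariant under such scalings, as quasi-Newton methods are under linear ones.

Three kinds of results followed. There are methods that terminate finitely on conic functions [1, 2, 3], methods with local superlinear convergence [4], and globally convergent trust region methods [5, 6]. In particular, Zhu, Ni and Dang [6] solve the conic subproblem approximately by separating the direction of the horizon vector from its orthogonal complement. Their analysis assumes bounded horizon vectors, and they leave the rate of convergence open.

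These results do not answer the question behind the model. Suppose that $f$ is not conic, but is simple in collinearly scaled variables:

$$f=\psi\circ h\circ P_a\quad\text{on }\mathcal L,\tag{1.2}$$

with $h$ smooth and convex, $\psi$ increasing, and $a$ unknown. Can $f$ be minimized as fast as $h$?

The two problems can look very different. Let $n\ge2$, $h(w)=\frac12\|w-e\|^2$, $\|e\|=1$ and $a=\tau e$ with $\tau>1/2$. Then $h\circ P_a$ is nonconvex, and its Hessian at the solution has condition number $(1+\tau)^2$. Moreover, (1.2) is assumed only on $\mathcal L$. The pole of $P_a$ therefore cannot be observed, and in general $f$ does not determine $a$.

We prove that the answer is yes. If $h$ is $L$-smooth and has a minimizer of norm $R$, then Algorithm 3.1 satisfies

$$h(P_a(x_N))-\min h\le \frac{10^6LR^2}{N^2},\qquad N\ge1.\tag{1.3}$$

This holds simultaneously for every representation (1.2). For $a=0$ it is Nesterov's optimal rate [7], and the new point is that nothing depends on $a$. We also obtain the accelerated linear rate uniformly in $a$.

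The closest complexity results known to us concern quasar-convex functions [8], geodesic maps of spaces of constant curvature [9], and hidden convexity [10]. Their bounds grow polynomially with the distortion of the change of variables. The methods in [11, Section 7.3] and [12] minimize over planes through $x_0$, and the latter is invariant under $\psi$. Such planes are preserved by $P_a$, but the gradient steps of these methods are not.

Our bound also accounts for the linear part of a general collinear scaling, through the eigenvalues of a curvature bound for $h$. Dependence on eigenvalues is classical for conjugate gradients [13]. See [14] for functions with Lipschitz Hessians, and [15] for the dependence on the dimension.

Several tools are borrowed. Our subproblem is a penalized form of the inscribed ellipsoid problem of Tarasov, Khachiyan and Erlikh [16], and it resembles the Gaussian margin machine [17]. Line searches towards the centre of a localization set appear in Bubeck and Lee [18]. Obozov and Gasnikov [15] use a regularized determinant to obtain accelerated rates from cutting planes.

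The paper is arranged as follows. Section 2 introduces the subproblem. Section 3 gives the algorithm and proves its invariance and its rates. Section 4 removes the exact line searches and proves lower bounds. Section 5 contains concluding remarks.

## 2. A collinearly invariant subproblem

Since $a$ is unknown, we cannot split off its direction as in [6]. We pass instead to homogeneous coordinates $(t,z)\in R\times R^n$, where every $P_a$ acts on the same single coordinate. Put

$$T(t,z)=(t-a^Tz,\;z),\qquad \gamma=\gamma(x)=1-a^Tx,\qquad w=P_a(x).$$

Then $T(1,x)=\gamma\,(1,w)$ and $1/\gamma=1+a^Tw$. The Jacobian of $P_a$ at $x$ is $(I+wa^T)/\gamma$. Define

$$c(x)=\big(-\nabla f(x)^Tx,\ \nabla f(x)\big),\qquad p(x)=\frac{\nabla f(x)}{\nabla f(x)^Tx},$$

the latter when its denominator is nonzero. We call $c(x)$ the cut at $x$. The same objects for $h$ are denoted by $\hat c(w)$ and $\hat p(w)$.

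**Lemma 2.1.** If $f=\psi\circ h\circ P_a$ near $x$, with $\psi'>0$ and $\gamma>0$, then

$$c(x)=\frac{\psi'(h(w))}{\gamma}\,T^T\hat c(w),\qquad p(x)=\hat p(w)+a.$$

*Proof.* Let $g=\nabla h(w)$. By the chain rule, $\nabla f(x)=(\psi'/\gamma)(g+a\,g^Tw)$. Since $x=\gamma w$ and $a^Tx=1-\gamma$, this gives $\nabla f(x)^Tx=(\psi'/\gamma)\,g^Tw$. Both identities follow. ∎

Let $E=\mathrm{diag}(0,I_n)$. Given nonzero cuts $c_0,\dots,c_k$, $k\ge1$, consider the following subproblem in $m=(t,z)\in R^{n+1}$ and a positive definite matrix $S$ of order $n+1$:

$$\min\ \ \phi(m,S)=m^TEm+\mathrm{tr}(ES)-\ln\det S-n,\tag{2.1}$$

$$\text{s.t.}\ \ c_i^Tm+\sqrt{c_i^TSc_i}\le0,\qquad i=0,\dots,k.\tag{2.2}$$

The constraints say that the ellipsoid with centre $m$ and shape $S$ lies in the cone defined by the cuts. The problem is convex in $(m,S^{1/2})$. Its optimal value is denoted by $\Phi_k$.

The coordinate $t$ is deliberately not penalized. To keep it bounded we require that, up to positive factors,

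$$c_0=(-1,p_+),\qquad c_1=(1,-p_-),\tag{2.3}$$

and we put $q=p_--p_+$.

**Lemma 2.2.** If (2.3) holds and (2.2) is feasible, then the subproblem has a solution, and $\Phi_k\ge1-2\ln\|q\|$.

*Proof.* Let $r=(1,-p_+)$. The first two constraints give

$$0<\sqrt{r^TSr}\le r^Tm\le q^Tz\le\|q\|\|z\|.\tag{2.4}$$

Let $S'$ be the trailing $n\times n$ block of $S$. Replacing the coordinate $t$ by $t-p_+^Tz$ has determinant one, so Fischer's inequality gives $\det S\le(r^TSr)\det S'$. Hence

$$\phi(m,S)\ge\big(\|z\|^2-\ln\|z\|^2\big)+\big(\mathrm{tr}\,S'-\ln\det S'-n\big)-2\ln\|q\|.$$

The first bracket is at least 1 and the second is nonnegative, which proves the bound.

On a feasible level set of $\phi$, the same inequality bounds $z$ and $S'$. Then (2.4) bounds $m$ and $S$, and (2.1) bounds $\det S$ away from zero. Such a set is therefore compact. ∎

The next theorem plays the part of a bound on the predicted reduction.

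**Theorem 2.1.** Under the conditions of Lemma 2.2, the solution $(m,S)$ is unique. If a cut $c_{k+1}\ne0$ with $c_{k+1}^Tm\ge0$ is added and the constraints remain feasible, then

$$\Phi_{k+1}\ge\Phi_k+2\ln(9/8)\ge\Phi_k+0.235.$$

*Proof.* Let $(\tilde m,\tilde S)$ be any point satisfying (2.2). Write $S=FF^T$ and $\tilde S=F\Sigma^2F^T$, with $\Sigma=\mathrm{diag}(\sigma_j)$ and $\sigma_j>0$. Put $\delta=\tilde m-m$, $\bar m=(m+\tilde m)/2$, and

$$S_1=\tfrac14F(I+\Sigma)^2F^T,\qquad S_2=F\Sigma F^T+\tfrac14\delta\delta^T.$$

For a cut $c_i$ with $i\le k$, let $y=F^Tc_i$, $\pi=-c_i^Tm$ and $\tilde\pi=-c_i^T\tilde m$. Then $\pi\ge\|y\|$ and $\tilde\pi\ge\|\Sigma y\|$, so

$$c_i^TS_1c_i\le\tfrac14(\pi+\tilde\pi)^2,\qquad c_i^TS_2c_i\le\pi\tilde\pi+\tfrac14(\pi-\tilde\pi)^2=\tfrac14(\pi+\tilde\pi)^2.$$

Thus $(\bar m,S_1)$ and $(\bar m,S_2)$ are feasible. Since $2\Sigma\preceq I+\Sigma^2$, we also have

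$$S_l+\bar m\bar m^T\preceq\tfrac12\big(S+mm^T+\tilde S+\tilde m\tilde m^T\big),\qquad l=1,2.$$

The optimality of $(m,S)$ now gives

$$\tfrac12\big(\phi(\tilde m,\tilde S)-\Phi_k\big)\ge\ln\det S_l-\tfrac12\ln\det S-\tfrac12\ln\det\tilde S.$$

Evaluating the two determinants, we obtain

$$\frac{\phi(\tilde m,\tilde S)-\Phi_k}{2}\ge\max\Big\{\sum_j\ln\frac{(1+\sigma_j)^2}{4\sigma_j},\ \ \ln\Big(1+\frac{\delta^T(F\Sigma F^T)^{-1}\delta}{4}\Big)\Big\}.\tag{2.5}$$

Every logarithm here is nonnegative. If $(\tilde m,\tilde S)$ is also optimal, then $\Sigma=I$ and $\delta=0$. This proves uniqueness.

Now let $(\tilde m,\tilde S)$ solve the enlarged subproblem. We consider two cases.

(1) If some $\sigma_j\le1/2$, then the first entry in (2.5) is at least $\ln(9/8)$.

(2) Otherwise put $y=F^Tc_{k+1}$. The new constraint and $c_{k+1}^Tm\ge0$ give $|c_{k+1}^T\delta|\ge\|\Sigma y\|$. By the Cauchy–Schwarz inequality,

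$$\delta^T(F\Sigma F^T)^{-1}\delta\ge\frac{(c_{k+1}^T\delta)^2}{y^T\Sigma y}\ge\frac{\|\Sigma y\|}{\|y\|}\ge\frac12.$$

So the second entry is at least $\ln(9/8)$. ∎

**Lemma 2.3.** Suppose that each $c_i$ is a positive multiple of $T^T\hat c_i$. Then $(m,S)$ solves the subproblem for the cuts $c_i$ if and only if $(Tm,TST^T)$ solves it for the cuts $\hat c_i$. The optimal values are equal.

*Proof.* The constraints correspond, $T^TET=E$ and $\det T=1$. ∎

The subproblem need not be solved in dimension $n+1$. By uniqueness and reflection symmetry, $z$ lies in the span of the gradients, and $S$ is block diagonal with the identity on the orthogonal complement of that span. The remaining matrix has order at most $k+2$.

## 3. The algorithm and its convergence

The algorithm first finds two cuts of the form (2.3) on the steepest descent ray. It then alternates between the subproblem and a line search.

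**Algorithm 3.1.**

*Step 0.* Put $u=-\nabla f(0)/\|\nabla f(0)\|$. Let $\alpha_*$ be the smallest positive minimizer of $f(\alpha u)$, and let $\alpha_+$ be the largest $\alpha$ with $f(\alpha u)\le f(0)$. Set

$$x^+=\alpha_+u,\qquad \omega=\frac1{\alpha_*}-\frac1{\alpha_+},\qquad \frac1{\alpha_j}=\frac1{\alpha_+}+2^j\omega\quad(j\ge1).$$

Let $x_1=\alpha_ju$ for the first $j$ that minimizes $\|p(\alpha_ju)-p(x^+)\|$. Set $c_0=c(x^+)$ and $k=1$.

*Step 1.* If $\nabla f(x_k)=0$, stop. Otherwise set $c_k=c(x_k)$.

*Step 2.* Solve (2.1)–(2.2) to get the centre $m_k=(t_k,z_k)$. Set $d_k=z_k-t_kx_k$.

*Step 3.* Set $x_{k+1}=x_k+\alpha d_k$, where $\alpha$ is the smallest positive minimizer of $f(x_k+\alpha d_k)$. Increase $k$ by one and go to Step 1.

The search over $j$ is finite, because $u^T(p(\alpha_ju)-p(x^+))=2^j\omega$. The direction $d_k$ is a descent direction, because $\nabla f(x_k)^Td_k=c_k^Tm_k<0$. For $x=x_k+\alpha d_k$ we have

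$$c(x)^Tm_k=(1-t_k\alpha)\,\nabla f(x)^Td_k,\tag{3.1}$$

so $c_{k+1}^Tm_k=0$. If the algorithm stops, all later iterates are understood to equal the last one.

**Assumption 3.1.** The set $\mathcal L$ is bounded and $\nabla f(0)\ne0$. There are a vector $a$, a differentiable convex function $h$ on $R^n$, a $C^1$ function $\psi$ with $\psi'>0$, and a positive definite matrix $M$ such that:

1. $a^Tx<1$ and $f(x)=\psi(h(P_a(x)))$ for all $x\in\mathcal L$;
2. $P_a(\mathcal L)$ is the level set $H=\{w:h(w)\le h(0)\}$;
3. $h(w')\le h(w)+\nabla h(w)^T(w'-w)+\frac12(w'-w)^TM(w'-w)$ for all $w,w'$.

Every projective change of variables that is finite at 0 is covered. Indeed,

$$\frac{Ax+v}{1-a^Tx}=v+(A+va^T)P_a(x),$$

and the affine part can be absorbed into $h$ and $M$.

Fix a minimizer $w_*$ of $h$, and let $L=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$. We use the notation

$$R=\|w_*\|,\qquad \Delta(w)=h(w)-h(w_*),\qquad w_k=P_a(x_k),\qquad \Delta_k=\Delta(w_k),$$

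$$b=\|\nabla h(0)\|,\qquad \|g\|_*^2=g^TM^{-1}g,\qquad \ell(\lambda)=\sum_{i:\,\lambda_i>\lambda}\ln\frac{\lambda_i}{\lambda}.$$

If $\psi$ is the identity, then $\Delta_k=f(x_k)-\min f$. Convexity gives $\Delta_0\le bR$. By [7, Theorem 2.1.5], applied in the variable $M^{1/2}w$,

$$h(w)\ge h(w')+\nabla h(w')^T(w-w')+\tfrac12\|\nabla h(w)-\nabla h(w')\|_*^2,\tag{3.2}$$

and $\|\nabla h(w)-\nabla h(w')\|_*\le\sqrt L\,\|w-w'\|$. In particular, $\nabla h$ is $L$-Lipschitz and $\|\nabla h(w)\|_*^2\le2\Delta(w)$.

**Theorem 3.1.** Under Assumption 3.1, Algorithm 3.1 is well defined, and $w_1,w_2,\dots$ are exactly the iterates of Algorithm 3.1 applied to $h$.

*Proof.* Consider first the run for $h$. The derivative along $u$ is negative before the first minimizer and positive where the ray leaves $H$. Hence (2.3) holds. At a nonoptimal point $w$ we have $\hat c(w)^T(1,w_*)\le-\Delta(w)<0$. So $m=(1,w_*)$ with a small $S$ is feasible for every subproblem, and the run is well defined.

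The set $H$ is compact and convex with nonempty interior. The map $P_a$ takes chords of $\mathcal L$ onto chords of $H$ and preserves their order. Thus first minimizers along corresponding rays correspond. By continuity, Lemma 2.1 holds on all of $\mathcal L$.

The vector $u$ is the same for $f$ and $h$, and

$$P_a(\alpha u)=su\quad\text{with}\quad \frac1\alpha=\frac1s+a^Tu.\tag{3.3}$$

Differences of reciprocal step lengths are therefore the same for both functions. By Lemma 2.1, so are differences of the vectors $p$. Hence the points chosen in Step 0 correspond.

Suppose that the first $k$ iterates correspond. By Lemma 2.3, the centre for $h$ is $(t_k-a^Tz_k,z_k)$. Its search direction is

$$z_k-(t_k-a^Tz_k)w_k=(I+w_ka^T)d_k.$$

This is a positive multiple of the image of $d_k$ under the Jacobian of $P_a$. So the next iterates correspond as well. ∎

Let $s_*,s_+,s_j$ correspond to $\alpha_*,\alpha_+,\alpha_j$ under (3.3), and put $w^+=s_+u$. We need four lemmas.

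**Lemma 3.1.** If $0<s\le b/(2L)$, then $u^T\nabla h(su)\le-b/2$ and $\|\hat p(su)\|\le3/s$. The points of Step 0 satisfy

$$s_*\ge\frac bL,\qquad s_+-s_*\ge\frac bL,\qquad \|\hat p(w^+)\|\le\frac Lb,\qquad \|q\|\le\frac{13L}{b}.$$

*Proof.* We have $\|\nabla h(su)+bu\|\le Ls$. This gives the first statement and $s_*\ge b/L$. Smoothness gives

$$\frac{b^2}{2L}\le h(0)-h(s_*u)=h(w^+)-h(s_*u)\le\frac L2(s_+-s_*)^2.$$

Let $g=\nabla h(w^+)$. Since $u^Tg>0$ and $h(w^+)=h(0)$, inequality (3.2) yields

$$2L\,g^Tw^+\ge\|g+bu\|^2\ge\|g\|^2+b^2\ge2b\|g\|.$$

Hence $\|\hat p(w^+)\|\le L/b$.

Finally, with $s_0=s_*$, we have $s_{j+1}\ge s_j/2$ and $s_j\to0$. So some $s_j$ lies in $[b/(4L),b/(2L)]$, and there $\|\hat p(s_ju)\|\le12L/b$. The choice of $x_1$ gives the bound on $q$. ∎

For a sequence $v=(v_0,\dots,v_N)$ in $R^n$, define

$$Q(v)=\|v_0\|_*^2+\sum_{i=1}^N\|v_i-v_{i-1}\|_*^2.$$

Acceleration comes from the fact that suitably normalized gradients vary slowly along any sequence of line searches.

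**Lemma 3.2.** Let $w^+,w_1,\dots,w_N$ be nonoptimal points with $h(w^+)\ge h(w_1)$ and $\nabla h(w_{k+1})^T(w_k-w_{k+1})\ge0$ for $1\le k<N$. Put $v_0=\nabla h(w^+)/\Delta(w^+)$ and $v_k=\nabla h(w_k)/\Delta_k$. Then $Q(v)\le10/\Delta_N$.

*Proof.* Write $g_k=\nabla h(w_k)$. By (3.2), $\|g_{k+1}-g_k\|_*^2\le2(\Delta_k-\Delta_{k+1})$. Put $\beta=1/\Delta_{k+1}-1/\Delta_k\ge0$ and $r=\Delta_{k+1}/\Delta_k$. Then

$$v_{k+1}-v_k=\frac{g_{k+1}-g_k}{\Delta_k}+\beta g_{k+1},$$

and so

$$\|v_{k+1}-v_k\|_*\le\sqrt{2\beta r}+\sqrt{2\beta(1-r)}\le2\sqrt\beta.$$

The squares sum to at most $4/\Delta_N-4/\Delta_1$. Both $\|v_0\|_*^2$ and $\|v_1\|_*^2$ are at most $2/\Delta_1$, so the first two terms of $Q(v)$ contribute at most $10/\Delta_1$. Since $\Delta_1\ge\Delta_N$, the lemma follows. ∎

**Lemma 3.3.** For every sequence $v$ and all $\tau,\theta,\lambda>0$,

$$\ln\det\Big(I+\tau\sum_{i=0}^Nv_iv_i^T\Big)\le(N+1)\theta+\ell(\lambda)+\frac{\lambda\tau Q(v)}{\theta^2}.$$

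*Proof.* Let $V$ have columns $v_i$, and let $Y=VB$ have columns $v_0,v_1-v_0,\dots,v_N-v_{N-1}$. Here $B$ is bidiagonal and $\det B=1$. Put $G=B^TB+\theta^2I$. Then

$$\det(I+\tau VV^T)=\det(B^TB+\tau Y^TY)\le\det(G+\tau Y^TY)\le\det G\cdot\det(I+W),$$

where $W=\tau\theta^{-2}YY^T$.

The matrix $G$ is tridiagonal. Its pivots are $\pi_0=1+\theta^2$ and $\pi_i=2+\theta^2-1/\pi_{i-1}$. Since $2+\theta^2\le e^\theta+e^{-\theta}$, induction gives $\pi_i\le e^\theta$. Thus $\ln\det G\le(N+1)\theta$.

Let $M_\lambda$ have the eigenvectors of $M$ and the eigenvalues $\max\{1,\lambda_i/\lambda\}$. Then $M_\lambda\succeq I$ and $M_\lambda^{-1}\preceq\lambda M^{-1}$. By the concavity of $\ln\det$,

$$\ln\det(I+W)\le\ln\det(M_\lambda+W)\le\ell(\lambda)+\lambda\,\mathrm{tr}(M^{-1}W).$$

The last trace equals $\tau\theta^{-2}Q(v)$. ∎

The next lemma allows general cut points, for use in Section 4.

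**Lemma 3.4.** Let $c_i=c(\tilde x_i)$, $0\le i\le N$, be cuts at nonoptimal points of $\mathcal L$. Suppose that (2.3) holds and that $c_{k+1}^Tm_k\ge0$ for $1\le k<N$. With $\tilde w_i=P_a(\tilde x_i)$, suppose also that $\nabla h(\tilde w_i)/\Delta(\tilde w_i)=\theta_iv_i$ for some $\theta_i\in(0,1]$. Then for every $\lambda>0$,

$$\frac{N+1}{9}\le3+2\ln(R\|q\|)+\ell(\lambda)+\frac{4000\,\lambda R^2Q(v)}{N+1}.\tag{3.4}$$

*Proof.* By Lemmas 2.1 and 2.3, we may compute $\Phi_N$ with the cuts

$$\bar c_i=\frac{\hat c(\tilde w_i)}{\nabla h(\tilde w_i)^T(\tilde w_i-w_*)}.$$

They satisfy $\bar c_i^T(1,w_*)=-1$. The denominator is at least $\Delta(\tilde w_i)$, so the last $n$ components of $\bar c_i$ equal $v_i$ times a factor in $(0,1]$.

Take

$$\tau=\frac{25R^2}{N+1},\qquad m=\tau^{-1/2}(1,w_*),\qquad S^{-1}=E+\tau\sum_{i=0}^N\bar c_i\bar c_i^T.$$

The last matrix is positive definite because the first component of $\bar c_0$ is nonzero. We have $\bar c_i^TS\bar c_i\le1/\tau$, so $(m,S)$ is feasible. Also $m^TEm=0.04(N+1)$. The matrix $S^{1/2}ES^{1/2}$ has rank $n$ and is at most $I$, so $\mathrm{tr}(ES)\le n$.

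Apply Fischer's inequality in the basis formed by $(1,w_*)$ and the last $n$ coordinate vectors. This basis has determinant one, and therefore

$$\det S^{-1}\le26R^2\det\Big(I+\tau\sum_iv_iv_i^T\Big).$$

Lemma 3.3 with $\theta=0.08$ now gives

$$\Phi_N\le0.12(N+1)+\ln(26R^2)+\ell(\lambda)+\frac{4000\,\lambda R^2Q(v)}{N+1}.$$

On the other hand, Lemma 2.2 and Theorem 2.1 give

$$\Phi_N\ge1-2\ln\|q\|+0.235(N-1).$$

Since $0.115>1/9$ and $\ln26-0.53<3$, we obtain (3.4). ∎

We can now prove the main result.

**Theorem 3.2.** Suppose that Assumption 3.1 holds. For every $\lambda>0$ and every integer $N\ge\max\{1,100\,\ell(\lambda)\}$, Algorithm 3.1 satisfies

$$\Delta_N\le\frac{10^6\,\lambda R^2}{N^2}.$$

In particular, $\lambda=L$ gives (1.3) for all $N\ge1$.

*Proof.* Suppose that $\Delta_N>10^6\lambda R^2/N^2$. By Theorem 3.1, the points $w_k$ come from exact line searches on $h$, so Lemma 3.2 applies. By (3.1), Lemma 3.4 applies to the same sequence $v$. The last term of (3.4) is then less than $0.04N$.

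By Lemma 3.1 and $b\ge\Delta_0/R\ge\Delta_N/R$,

$$R\|q\|\le\frac{13LR^2}{\Delta_N}<13\cdot10^{-6}\,\frac L\lambda\,N^2.$$

Using $\ln(L/\lambda)\le\ell(\lambda)$ and $4\ln N\le0.04N+15$, we get

$$2\ln(R\|q\|)\le2\ell(\lambda)+0.04N-7.$$

Thus (3.4) gives $N/9<3\ell(\lambda)+0.08N$. This implies $N<100\,\ell(\lambda)$, a contradiction. ∎

We next consider linear convergence. An ordinary restart at a point $\bar x$ does not give a uniform bound, because the Jacobian of $P_a$ at $\bar x$ may be arbitrarily ill conditioned. We correct it with a rank-one matrix built from the data of Step 0.

**Algorithm 3.2.** An integer $N$ and a number $\kappa\ge1$ are given.

*Step 0.* Run Algorithm 3.1 and let $x^{(1)}$ be its $N$th iterate. From this run keep $p=p(x^+)$ and $\rho=1/(24\kappa^3\omega)$. Set $j=1$.

*Step 1.* If $\nabla f(x^{(j)})=0$, stop. Otherwise put $\bar x=x^{(j)}$, $e=\bar x/\|\bar x\|$, $\Pi=I-ee^T$ and

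$$A=\Pi+\rho\,e\big(\Pi p+e/\|\bar x\|\big)^T.$$

*Step 2.* Apply Algorithm 3.1 to $y\mapsto f(\bar x+A^{-1}y)$, and let $y_N$ be its $N$th iterate. Set $x^{(j+1)}=\bar x+A^{-1}y_N$, increase $j$ by one, and go to Step 1.

The matrix $A$ is invertible, since $\det A=\rho/\|\bar x\|$.

**Theorem 3.3.** Suppose that Assumption 3.1 holds and that $\Delta(w)\ge\frac\mu2\|w-w_*\|^2$ on $H$, where $\mu>0$. Let $\kappa\ge L/\mu$ and, for some $\lambda>0$,

$$N\ge4000\sqrt{\lambda/\mu}+200\,\ell(\lambda)+800\ln(4\kappa).$$

Then Algorithm 3.2 satisfies

$$\Delta\big(P_a(x^{(j)})\big)\le\tfrac\mu2\,4^{-j}R^2\le4^{-j}\Delta_0.\tag{3.5}$$

In particular, with $\lambda=L$, the error is reduced by a factor $\varepsilon\le1/2$ in $O(\sqrt\kappa\,\ln(1/\varepsilon))$ iterations, uniformly in $a$.

*Proof.* We first estimate $\rho$. From $\mu R^2/2\le\Delta_0\le\min\{bR,LR^2/2\}$ we get

$$\frac Lb\le\frac{2\kappa}{R},\qquad s_+\le R+\sqrt{2\Delta_0/\mu}\le2R\sqrt\kappa.$$

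Since $\omega=1/s_*-1/s_+$, Lemma 3.1 gives $1/(8\kappa^2R)\le\omega\le2\kappa/R$. With $\hat p=p-a$, it follows that

$$\frac{R}{48\kappa^4}\le\rho\le\frac{R}{3\kappa},\qquad\|\hat p\|\le\frac{2\kappa}{R}.\tag{3.6}$$

For $j=1$, (3.5) follows from Theorem 3.2. Suppose that it holds for $j$, and let $\bar w=P_a(\bar x)$. Then $\|\bar w-w_*\|\le2^{-j}R$, so $R/2\le\|\bar w\|\le3R/2$. Define

$$\hat A=\Pi+\rho\,e\big(\Pi\hat p+e/\|\bar w\|\big)^T.$$

Use $1/\gamma(x)=1+a^Tw$ and $1/\|\bar x\|-a^Te=1/\|\bar w\|$. For $x\in\mathcal L$ these give

$$\frac{A(x-\bar x)}{\gamma(x)}=\Pi w+\rho\,e\Big(\hat p^T\Pi w+\frac{e^Tw}{\|\bar w\|}-1\Big)=\hat A(w-\bar w).$$

Put $\bar\gamma=\gamma(\bar x)$. The identity shows that the function in Step 2 satisfies Assumption 3.1 with horizon $A^{-T}a/\bar\gamma$ and convex function

$$\bar h(v)=h\big(\bar w+\hat A^{-1}v/\bar\gamma\big).$$

Its curvature matrix is $\bar M/\bar\gamma^2$, where $\bar M=\hat A^{-T}M\hat A^{-1}$. Its minimizer is $\bar\gamma\hat A(w_*-\bar w)$.

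By (3.6), $\rho\,\|\Pi\hat p+e/\|\bar w\|\|\le1$, and hence $\|\hat A\|^2\le2$. If $\hat Ay=y'$, then $\Pi y=\Pi y'$ and $e^Ty=\|\bar w\|(e^Ty'/\rho-\hat p^T\Pi y')$. Therefore

$$\|\hat A^{-1}\|^2\le1+2\|\bar w\|^2/\rho^2\le(4\kappa)^8.$$

Since $\hat A-I$ has rank at most one, the quadratic forms of $\bar M$ and $M$ agree on a hyperplane. By the Courant–Fischer theorem, $\lambda_{i+1}(\bar M)\le\lambda_i$. Also $\lambda_1(\bar M)\le(4\kappa)^8L$. So the value of $\ell(\lambda)$ for $\bar M$ is at most $2\ell(\lambda)+8\ln(4\kappa)$.

We may thus apply Theorem 3.2 to the restarted problem, with $\lambda/\bar\gamma^2$ in place of $\lambda$. The factors $\bar\gamma$ cancel, and

$$\Delta\big(P_a(x^{(j+1)})\big)\le\frac{2\cdot10^6\,\lambda\,4^{-j}R^2}{N^2}\le\tfrac\mu2\,4^{-j-1}R^2.$$

This completes the induction. ∎

## 4. Evaluation counts and lower bounds

We now count evaluations of the pair $(f,\nabla f)$. Let $0<\varepsilon<\Delta_0$. Suppose that numbers $L$, $D$ and $\Gamma\ge2$ are known such that

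$$L\ge\lambda_1,\qquad D\ge\mathrm{diam}\,H,\qquad \Gamma^{-1}\le1-a^Tx\le\Gamma\ \text{ on }\mathcal L.$$

Put $K=LD^2/\varepsilon$, so that $K\ge2$. Only $\Gamma$ involves the horizon.

**Algorithm 4.1.** Run Algorithm 3.1 up to $x_N$ with the following changes. Stop if a point of $\mathcal L$ with zero gradient is found.

*Step 0.* Bisect $[0,2\Gamma D]$ with the test $f(\alpha u)\le f(0)$, using $\lceil\log_2(36\Gamma^3K^2)\rceil$ steps. Let $\alpha_+$ be the left end of the last interval. Set $x^+=\alpha_+u$ and $x_1=\alpha_1u$, where $1/\alpha_1=1/\alpha_++2K/D$. Set $p=p(x^+)$, $c_0=c(x^+)$ and $c_1=c(x_1)$.

*Line search.* If $\nabla f(x_k)^Td_k=0$, set $x_{k+1}=\tilde x_{k+1}=x_k$. Otherwise take the descending ray from $x_k$ along $\pm d_k$, and parametrize it by arc length in the variable $y=P_p(x)$. Bisect $[0,36K^2D]$ using $\lceil\log_2(64800K^8\sqrt N)\rceil$ steps. A trial point becomes the left end exactly when $1+p^Ty>0$, $P_{-p}(y)\in\mathcal L$, and the derivative of the objective along the ray is negative. Let $x_{k+1}$ be the final left end.

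*Cut.* Set $c_{k+1}=c(\tilde x_{k+1})$, where $\tilde x_{k+1}$ is a point of the final bracket with $c(\tilde x_{k+1})^Tm_k\ge0$.

**Theorem 4.1.** Under Assumption 3.1, there is an absolute constant $C$ with the following property. If, for some $\lambda>0$,

$$N\ge C\big(R\sqrt{\lambda/\varepsilon}+\ell(\lambda)+\ln K\big),$$

then Algorithm 4.1 finds a point with $\Delta\le\varepsilon$. It uses

$$O\big(N\ln(NK)+\ln\Gamma\big)$$

evaluations.

*Proof.* Put $\eta=\varepsilon/(18K)$. On $H$ we have $\|\nabla h\|\le LD$. Also $b\ge\varepsilon/D$, and hence $b/L\ge D/K$.

(1) *The first two cuts.* On $\mathcal L$ we have $\|x\|\le\Gamma D$, and in (3.3) $ds/d\alpha\le\Gamma^2$. So $w^+=s_+u$ lies within $D/(18K^2)$ of the point where the ray leaves $H$. Between these two points, $h\ge h(0)-\eta$.

The minimum on the ray is at most $h(0)-b^2/(2L)\le h(0)-9\eta$. Hence $s_+>s_*\ge D/K$, and the derivative at $s_+$ is positive.

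By (3.3), $w_1=s_1u$ with $D/(3K)\le s_1\le D/(2K)$. The first statement of Lemma 3.1 shows that (2.3) holds and that

$$h(w_1)\le h(0)-3\eta,\qquad\|\hat p(w_1)\|\le9K/D.$$

With $g=\nabla h(w^+)$, convexity gives $2\eta\le g^T(w^+-w_1)\le g^Tw^+\le LD^2$. Thus $\hat p=p-a$ satisfies $\|\hat p\|\le9K^2/D$, and $R\|q\|\le14K^2$.

(2) *The searches.* We have $y=P_p(x)=P_{\hat p}(w)$, so the relation between $y$ and $w$ no longer involves $a$. On $H'=\{w:h(w)\le h(0)-2\eta\}$,

$$1-\hat p^Tw=\frac{g^T(w^+-w)}{g^Tw^+}\ge\frac{\eta}{LD^2}=\frac1{18K^2}.$$

Hence $\|y\|\le18K^2D$ on $H'$. The Jacobian of $y\mapsto w$ is $(1-\hat p^Tw)(I-w\hat p^T)$, and its norm there is at most $100K^4$.

Suppose that $h(w_k)\le h(w_1)$. A trial point becomes the left end exactly when it precedes the first minimizer on the ray. The final bracket therefore contains this minimizer. Its length in $y$ is at most $\xi/(100K^4)$, where $\xi=D/(18K^2\sqrt N)$.

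Points of the line within distance $\xi$ of the minimizer, in the variable $w$, exceed the minimum value by at most $L\xi^2/2<\eta$. They are thus interior to $H'$. By the Jacobian bound, the whole bracket lies in $H'$ and has length at most $\xi$ in $w$. The left end satisfies

$$h(w_{k+1})\le h(w_k),\qquad\nabla h(w_{k+1})^T(w_k-w_{k+1})\ge0.$$

The derivatives at the two ends have weakly opposite signs. If $1-t_k\alpha$ has no zero in the bracket, (3.1) shows that one end can serve as $\tilde x_{k+1}$. Otherwise that zero can. The cut thus costs $O(1)$ further evaluations.

(3) *The error.* Suppose that the algorithm does not stop early and that $\Delta_N>\varepsilon$. Since $L\xi^2\le\varepsilon/N$, for $k\ge2$ we have

$$\Delta(\tilde w_k)\ge\frac{\Delta_k}2,\qquad \|e_k\|_*^2\le\frac1{N\varepsilon},\quad\text{where } e_k=\frac{\nabla h(\tilde w_k)-\nabla h(w_k)}{\Delta_k}.$$

Put $e_0=e_1=0$, and let $v$ be the sequence of Lemma 3.2. Then Lemma 3.4 applies to $\tilde v=2(v+e)$. Since $Q(v)\le10/\varepsilon$ and $Q(e)\le4/\varepsilon$, we have $Q(\tilde v)\le110/\varepsilon$. Therefore

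$$\frac{N+1}9\le3+2\ln(14K^2)+\ell(\lambda)+\frac{440000\,\lambda R^2}{\varepsilon(N+1)}.$$

This is false if $C$ is large enough. The number of evaluations follows from the numbers of bisection steps. ∎

The next theorem shows that the rate in Theorem 3.2 cannot be improved in general. It is the classical construction of [11] and [7, Section 2.1.2], placed in an eigenspace of $M$.

**Theorem 4.2.** Let $M$ be positive definite, $R>0$ and $n\ge6N+2$. Consider any deterministic method with $N$ steps, each of which is an evaluation or an exact line search. There is a quadratic function satisfying Assumption 3.1 with this $M$, with $a=0$ and with $\|w_*\|\le R$, on which the error of the method is at least

$$\frac{3\,\lambda_{6N+2}R^2}{32(2N+1)^2}.$$

*Proof.* On a quadratic function, a line search can be simulated by two evaluations. Counting the output as a query, we may assume that there are $r=2N+1$ queries.

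Let $\lambda=\lambda_{3r-1}$, $\beta^2=3R^2/(2r)$, and $B=\mathrm{tridiag}(-1,2,-1)$ of order $2r-1$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_{2r-1}$, put $z=U^Tw$ and

$$h(w)=\frac\lambda4\Big(\frac12z^TBz-\beta z_1\Big)+\frac{\lambda_n}2\|w-Uz\|^2.$$

Choose the columns successively in the span of the first $3r-1$ eigenvectors of $M$, with $u_j$ orthogonal to the first $\min\{j,r\}$ queries. The answer to query $j$ then depends only on $u_1,\dots,u_j$, so this choice is consistent. Since $B\preceq4I$, we have $\nabla^2h\preceq M$.

The minimizer has $z_i=\beta(1-i/(2r))$, and its norm is at most $R$. The minimum of $h$ subject to $z_i=0$ for $i>j$ equals $-\lambda\beta^2j/(8(j+1))$. The output has $z_i=0$ for $i\ge r$. Comparing $j=r-1$ with $j=2r-1$ gives an error of at least $\lambda\beta^2/(16r)$. ∎

For $M=LI$, Theorems 3.2 and 4.2 agree up to an absolute constant. If $\lambda_i=Li^{-\nu}$ with $\nu>0$, then $\ell(\lambda_k)\le\nu k$, and both give the order $LR^2/N^{2+\nu}$.

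Finally, the term $\ln\Gamma$ in Theorem 4.1 is necessary.

**Theorem 4.3.** Let $n=1$, $L=R=1$, $D=2$ and $\varepsilon=1/10$. Every deterministic method that reaches accuracy $\varepsilon$ on all problems covered by Theorem 4.1 needs at least $\log_2\Gamma-5$ evaluations in the worst case.

*Proof.* Take $h(w)=(w-1)^2/2$ and $a=3i$ for $1\le i\le(\Gamma-1)/6$. Let $x_a(w)=w/(1+aw)$. The intervals $I_a=[x_a(1/2),x_a(3)]$ are disjoint, since their reciprocals are $[a+1/3,a+2]$.

Choose $\psi$ so that $\psi(h(w))=-x_a(w)$ for $0\le w\le1/2$, and extend it linearly. Define $f=\psi\circ h\circ P_a$ on $[0,x_a(2)]$ and $f(x)=-x$ for $x<0$. Beyond $x_a(2)$, extend $f$ as a positive $C^1$ function that equals 1 to the right of $I_a$. Then Assumption 3.1 holds, and $\Gamma^{-1}\le1-ax\le1$ on $\mathcal L$.

Each of these functions equals $-x$ to the left of its interval and 1 to the right. Every point of accuracy $\varepsilon$ lies in the interval. If $r\ge2$ candidates remain, an adversary can answer a query so that at least $(r-1)/2$ remain. After $k$ queries, the number of candidates plus one is thus at least $2^{-k}(\Gamma-1)/6$. At most one candidate may remain at the end, so $2^k\ge(\Gamma-1)/12\ge\Gamma/32$. ∎

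## 5. Conclusions

We have given a line search method that is exactly invariant under the choice of the horizon vector. It minimizes an objective at the accelerated rate of its best collinear rescaling. Counted in line searches, an unknown horizon costs nothing. Counted in evaluations, it costs an additive logarithm, and this cannot be avoided. In this sense the advantage that conic models were designed to obtain is available for all smooth convex functions of the scaled variables, and not only for quadratic ones.

Several questions remain. The constants have not been optimized, and no numerical tests are reported. The subproblems are solved exactly and grow with the iteration number, so a version with limited memory would be useful. We do not know whether the factor $\ln(NK)$ in Theorem 4.1 can be removed, or whether the trust region methods of [5, 6] satisfy any bound that is uniform in the horizon.
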